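# Pairwise Third-Order Cumulants Identify Linear Latent Causal Structure with One Pure Child and No Genericity

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal relations among latent variables must be inferred from noisy indicators. The Triplet Difference method does this with three numbers per pair of indicators: one covariance and two third-order cumulants. Its theory needs two pure children per latent variable, forbids edges among observed variables, and orients only unconfounded latent pairs. We show that the same numbers determine the entire mixing matrix with one pure child per latent variable and otherwise arbitrary acyclic edges. The result holds at every parameter value with skewed noise at which no total effect cancels. With two pure children and no edges leaving observed variables, cancellations are allowed too. A higher-order version covers symmetric noise. The proof rests on an exact root test and gives an $\mathcal O(Np^2+p^3)$ algorithm for $N$ samples of $p$ variables. Without pure children, we prove identification for every mixing matrix satisfying the Anderson–Rubin condition and almost all noise moments. Counterexamples show that neither the cancellation condition nor the words "almost all" can be dropped.

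## 1 Introduction

Many quantities of scientific interest are seen only through imperfect measurements. To learn how they affect one another, one must find how many there are, which measurements belong to each, and how they are connected.

In linear non-Gaussian models, the joint distribution determines the mixing matrix through overcomplete independent component analysis (Eriksson & Koivunen, 2004). Constructive methods follow two main routes. Some test independence between combinations of several variables (Cai et al., 2019; Xie et al., 2020; Dai et al., 2022; Li et al., 2025). Others solve cumulant equations, for generic parameters and at an order that grows with the number of confounders (Schkoda et al., 2024; Cai & Hara, 2026).

The Triplet Difference (TD) of Anonymous (2027) uses much less information: only $\mathcal C(X_i,X_j)$, $\mathcal C(X_i^2,X_j)$ and $\mathcal C(X_i,X_j^2)$. Assuming two pure children per latent variable and no edges among observed variables, Theorem 5.1 of that paper identifies clusters. Its Theorem 5.4 orients a latent pair that has no confounder. Its algorithm, TCD, ends with a pruning step that is exponential in the number of latent variables.

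We show that these statistics identify far more. Our contributions are the following. (1) We give an exact root test that is valid under arbitrary confounding (Theorem 5.1). (2) We recover the whole mixing matrix in cubic time with one pure child per latent variable, without rank faithfulness or generic noise moments (Theorem 5.2). Within this model class, the pairwise statistics exclude every weighted graph that the joint distribution excludes. (3) We determine how the guarantee changes with the number of pure children:

| Pure children per latent | Other structure | Mixing matrix identified for (skewed noise) | Is an exception needed? |
|---|---|---|---|
| Two | Any latent DAG and cross-loadings | All parameters | No |
| One | Any DAG on latent and observed variables | All parameters without cancellation | Yes (Example 7.1) |
| None | Anderson–Rubin condition, cycles allowed | All weights, almost all noise moments | Yes (Example 7.2) |

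## 2 Preliminary

### 2.1 Linear Non-Gaussian Latent Causal Model

Let $\mathbf V$ consist of latent variables and observed variables $X_1,\dots,X_p$, with
$$\mathbf V=W\mathbf V+\mathbf E. \tag{1}$$
The nonzero entries of $W$ are the edges of a directed acyclic graph (DAG). The noises are independent and centered, with positive variances and finite moments up to a fixed order $n\ge3$.

A *sink* is a variable with no children. A *pure child* of $u$ is an observed sink whose only parent is $u$. We write $v\preceq u$ if $v$ equals $u$ or is an ancestor of $u$.

**Assumption 2.1 (One Pure Child).** Every latent variable has at least two children, at least one of which is pure.

Let $U$ be the set of non-sinks, latent or observed, and let $q=|U|$. The *source* $\varepsilon_u$ is the noise of $u\in U$ scaled to unit variance, and $\kappa_u^{(k)}$ is its $k$-th cumulant. Then
$$\mathbf X=M\varepsilon+\eta. \tag{2}$$
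Here $\eta_a$ is the noise of $X_a$ if $X_a$ is a sink, and is zero otherwise. The entry $M_{au}$ of the *mixing matrix* is the total effect of $u$ on $X_a$ times the standard deviation of $E_u$. We always identify $M$ and $\kappa$ up to reordering the sources and changing their signs.

**Assumption 2.2 (Non-Gaussianity).** For each $u\in U$, we have $\kappa_u^{(k)}\ne0$ for some $k\in\{3,\dots,n\}$.

Two distinct observed variables are *twins* if their rows of $M$ are nonzero and proportional. We call $X_a$ *cancellation-free* if $M_{au}\neq0$ for every $u\in U$ with $u\preceq X_a$.

**Assumption 2.3 (Twin or No Cancellation).** Every observed variable has a twin or is cancellation-free.

**Remark 2.4.** The second child in Assumption 2.1 is a normalization, since a latent variable whose only child is pure can be absorbed into that child. For skewed sources, $n=3$ suffices. The errors $\eta_a$ may be Gaussian. Assumption 2.3 is automatic for polytrees and for positive weights. It is also automatic when all observed variables are pure children and each latent variable has two of them.

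### 2.2 Cumulants

Write $\mathcal C(X_a^s,X_j^t)$ for the joint cumulant of $s$ copies of $X_a$ and $t$ copies of $X_j$. For $a\ne j$ and $3\le k\le n$, multilinearity and independence give
$$
\begin{aligned}
S_{aj}&:=\mathcal C(X_a,X_j)=\sum_u M_{au}M_{ju},\\
P^{(k)}_{aj}&:=\mathcal C(X_a^{k-1},X_j)=\sum_u\kappa_u^{(k)}M_{au}^{k-1}M_{ju},\\
Q^{(k)}_{aj}&:=\mathcal C(X_a^{k-2},X_j^2)=\sum_u\kappa_u^{(k)}M_{au}^{k-2}M_{ju}^2 .
\end{aligned}\tag{3}
$$
These numbers and the variances of the $X_a$ are the *pairwise statistics*. For $n=3$ there are three numbers per pair, because $Q^{(3)}_{aj}=P^{(3)}_{ja}$.

## 3 Motivation: What a Vanishing Triplet Difference Misses

The TD of Anonymous (2027) is
$$\tau_{(i,j|a)}=\frac{P^{(3)}_{ai}S_{ai}}{Q^{(3)}_{ai}}-\frac{P^{(3)}_{aj}S_{aj}}{Q^{(3)}_{aj}}.$$
Suppose $X_a$ carries a single source $u$. Then every defined ratio equals $M_{au}^2$, and the covariances $S_{aj}$ give the rest of column $u$. One could subtract this source from (3) and repeat.

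The converse fails. Let $L_1,L_2$ be independent, with unit variance and the same nonzero third cumulant, and let
$$X_1=L_1+\eta_1,\qquad X_2=L_2+\eta_2,\qquad X_3=L_1+L_2+\eta_3. \tag{4}$$
Then $\tau_{(1,2|3)}=0$, although $X_3$ carries two sources. A genericity assumption would exclude this example, but equal weights and identically distributed noises are natural. We instead describe these coincidences exactly and remove them with an inequality.

## 4 Balanced Variables: Recovering Sums of Squares

Fix a set $R\subseteq U$ of sources not yet subtracted, and restrict the sums in (3) to $R$. Let
$$I_a=\{u\in R:M_{au}\ne0\}.$$
We call $a$ a *root indicator* if $|I_a|=1$.

**Definition 4.1 (Balance).** An index $a$ is *balanced* if $S_{aj}\neq0$ for some $j\ne a$, and there are constants $c_a^{(k)}$ with
$$P^{(k)}_{aj}=c_a^{(k)}S_{aj}\qquad\text{for all } j\neq a,\ 3\le k\le n.$$

**Lemma 4.2.** *Under Assumption 2.1, $a$ is balanced if and only if $I_a\neq\emptyset$ and, for each $k$, the number $\kappa_u^{(k)}M_{au}^{k-2}$ is the same for all $u\in I_a$. That number is $c_a^{(k)}$. Whenever it is nonzero,*
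$$H_{aj}:=\frac{Q^{(k)}_{aj}}{c_a^{(k)}}=\sum_{u\in I_a}M_{ju}^2\qquad(j\ne a). \tag{5}$$

Under Assumption 2.2, every balanced index has a nonzero $c_a^{(k)}$, so $H_{aj}$ is defined. It is the part of the variance of $X_j$ that comes from the sources of $X_a$. Thus the coincidence that lets several sources imitate one also makes a sum of squares observable.

**Definition 4.3 (Root Test).** An index $a$ *passes the root test* if:

- **(T1)** $a$ is balanced.
- **(T2)** There is $\sigma_a>0$ with $S_{aj}^2=\sigma_a^2H_{aj}$ for all $j\ne a$.
- **(T3)** $\sum_{j\notin\{a,b\}}(H_{bj}-H_{aj})\ge0$ for every balanced $b\ne a$ with $S_{ab}\ne0$.

For balanced $a$, the ratios in $\tau_{(i,j|a)}$ are $S_{ai}^2/H_{ai}$ and $S_{aj}^2/H_{aj}$. So (T2) is the vanishing of all TDs relative to $a$, in a form that permits uncorrelated pairs. In (4), index $3$ satisfies (T1) and (T2). It fails (T3) with $b=1$, since $H_{12}=0$ and $H_{32}=1$.

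## 5 Pairwise Cumulant Method for Latent Causal Structure Learning

We first recover the mixing matrix and then read off the graph. Proofs are in Appendix A.

### 5.1 Identification of the Mixing Matrix

**Theorem 5.1 (Exact Root Test).** *Under Assumptions 2.1–2.3, for every $R\subseteq U$, an index passes the root test if and only if it is a root indicator.*

---

**Algorithm 1: Pairwise Cumulant Deflation**

**Input:** the off-diagonal entries of $S$, $P^{(k)}$ and $Q^{(k)}$, for $3\le k\le n$.

While some $S_{ij}$ is nonzero:

1. Take the smallest index $a$ that passes the root test.
2. Set $m_a=\sigma_a$ and $m_j=S_{aj}/\sigma_a$ for $j\ne a$. Set $\kappa^{(k)}=c_a^{(k)}/\sigma_a^{k-2}$.
3. Record the column $m$ and the cumulants $\kappa^{(k)}$.
4. For all $i\neq j$, subtract $m_im_j$ from $S_{ij}$, $\kappa^{(k)}m_i^{k-1}m_j$ from $P^{(k)}_{ij}$, and $\kappa^{(k)}m_i^{k-2}m_j^2$ from $Q^{(k)}_{ij}$.

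**Output:** the recorded columns and cumulants.

---

The algorithm is given neither $q$ nor the identity of the pure children.

**Theorem 5.2 (Main Theorem).** *Suppose Assumptions 2.1–2.3 hold.*

1. *Algorithm 1 stops after exactly $q$ rounds and returns $M$ and all $\kappa_u^{(k)}$, $3\le k\le n$.*
2. *Let a second model satisfy Assumption 2.1 and have the same pairwise statistics. Then it has the same $q$, $M$ and $\kappa$. With suitable noise distributions, its weighted graph generates exactly the joint distribution of $\mathbf X$.*

The second model need not satisfy Assumption 2.2 or 2.3. In the setting of Anonymous (2027), Assumption 2.3 can be removed even when some indicators have several parents.

**Corollary 5.3.** *Suppose all observed variables are sinks, each latent variable has at least two pure children, and Assumption 2.2 holds. Then $M$ can be computed from the pairwise statistics at every parameter value.*

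Cumulants of triples remove Assumption 2.3 in general.

**Proposition 5.4.** *Under Assumptions 2.1 and 2.2 alone, $M$ can be computed in polynomial time from the pairwise statistics and the cumulants $\mathcal C(X_a^{k-2},X_i,X_j)$, $3\le k\le n$.*

### 5.2 Identification of Causal Clusters and Causal Structure

The passage from a mixing matrix to a graph is essentially known (Shimizu et al., 2006; Zhang et al., 2018; Yang et al., 2022). We record what it gives here. A *cluster* consists of the pure children of some $u\in U$, together with $u$ if it is observed. Weights are recovered up to the labels and scales of latent variables.

**Corollary 5.5.** *Suppose Assumptions 2.1–2.3 hold.*

1. *Among models in which every sink has at most one parent, the pairwise statistics determine the clusters and the whole weighted DAG.*
2. *Among models in which every observed variable is cancellation-free, they determine the number of latent variables and all ancestral relations. They also determine the weighted DAG, unless some sink with several parents has a latent parent of which all its other parents are ancestors.*

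The exception in part 2 is the known ambiguity within the ancestral ordered groups of Yang et al. (2022). Part 1 gives clusters, directions and weights for an arbitrary latent DAG, with confounders allowed. Part 2 covers Case 5 of Anonymous (2027), which lies outside the theory of that paper, whenever its total effects do not cancel.

### 5.3 Identification without Pure Children

Now drop Assumptions 2.1–2.3. Consider any representation (2) in which all coordinates of $\varepsilon$ and $\eta$ are independent. Here we do not standardize: source $u$ has variance $d_u>0$ and third cumulant $t_u\neq0$. The matrix $M\in\mathbb R^{p\times q}$ may come from a cyclic latent graph.

**Theorem 5.6.** *Let $M$ be any matrix satisfying the Anderson–Rubin condition: after any one row is deleted, two disjoint sets of rows of rank $q$ remain. For Lebesgue-almost every $(d,t)$, the pairwise statistics with $n=3$ determine $M$ up to column order and scale, among all such representations with at most $q$ sources.*

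This is an identifiability statement. We do not claim an efficient algorithm for it.

## 6 Complexity Analysis

Fix $n$. Estimating the pairwise statistics takes $\mathcal O(Np^2)$ arithmetic operations. In each round, (T1) and (T2) cost $\mathcal O(p)$ per index. Once the row sums of $H$ are stored, each comparison in (T3) takes constant time. A round therefore costs $\mathcal O(p^2)$, and there are $q\le p$ rounds.

The extra steps in Corollaries 5.3 and 5.5 cost $\mathcal O(p^3)$. The total, including edge weights, is
$$\mathcal O(Np^2+p^3).$$
The bound for TCD with $r$ latent variables is $\mathcal O(Np^2+p^3+2^rr^5)$.

The method also applies when no three variables are ever measured together.

**Proposition 6.1.** *Suppose Assumptions 2.1–2.3 hold, the noises have finite moments of order $2n$, and each pair of variables is observed on $N$ i.i.d. units. Run Algorithm 1 on sample cumulants, treating any tested quantity of absolute value at most $N^{-1/4}$ as zero. Then $\Pr(\hat q=q)\to1$ and $\hat M=M+O_P(N^{-1/2})$.*

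This holds at each fixed parameter value. It is not a uniform finite-sample bound.

## 7 Counterexamples

In both examples, different mixing matrices give identical bivariate *distributions*. No pairwise statistic of any order can separate them. Write $\mathrm{Poi}(\lambda)$ for a centered Poisson variable.

**Example 7.1 (One Cancellation).** Let
$$L_1=E_1,\qquad L_2=L_1+E_2,\qquad L_3=L_1+E_3,$$
$$X_i=L_i+\eta_i\quad(i=1,2,3),\qquad X_4=L_2+L_3-2L_1+\eta_4.$$
Take $\eta_1\sim\mathrm{Poi}(2)$ and all other noises $\mathrm{Poi}(1)$. Assumptions 2.1 and 2.2 hold. Assumption 2.3 fails only because the total effect of $L_1$ on $X_4$ is zero.

The three sources enter the index sets $\{1,2,3\}$, $\{2,4\}$ and $\{3,4\}$, with coefficient one. Each $X_i$ is $\mathrm{Poi}(3)$. The pair $(X_1,X_4)$ is independent, and every other pair shares exactly one $\mathrm{Poi}(1)$ summand. Exchanging the roles of $X_1$ and $X_4$ therefore preserves every bivariate distribution.

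However, $\mathcal C(X_1,X_2,X_3)=1$ in the original model. In the exchanged model it is zero for all noise distributions, since no source enters all three variables. So both parts of Theorem 5.2 fail without Assumption 2.3.

**Example 7.2 (No Pure Child).** Take a Fano plane on $\{1,\dots,7\}$, with an independent $L_\ell\sim\mathrm{Poi}(1)$ for each line $\ell$. Let
$$X_{i,s}=\sum_{\ell\ni i}L_\ell+\eta_{i,s}\qquad(s=1,2,3),$$
with i.i.d. errors. The incidence matrix $F$ satisfies $FF^\top=2I+\mathbf 1\mathbf 1^\top$, so it is invertible. The mixing matrix consists of three copies of $F$ and hence satisfies the Anderson–Rubin condition. No effect cancels.

Each variable carries three sources. Two variables share three sources if they have the same point $i$, and exactly one otherwise. The bivariate distributions thus do not depend on which Fano plane is used, and transposing two points gives a different plane. So the exceptional set in Theorem 5.6 can be nonempty.

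## 8 Conclusion

For skewed sources, three numbers per pair recover the mixing matrix of a linear acyclic latent model in cubic time. One pure child per latent variable suffices, and the only parameter values that need to be excluded are cancellations of total effects. Our results are theoretical, and we report no experiments. Uniform finite-sample bounds and an efficient algorithm for Theorem 5.6 are left open.

## A Proofs of Theorems

Fix a causal order. For $u\in U$, let $\pi(u)$ be the index of $u$ if $u$ is observed, and the index of a chosen pure child if $u$ is latent. The map $\pi$ is injective, so $q\le p$.

**Lemma A.1.** *Under Assumption 2.1, for every $R\subseteq U$:*

1. *$M_{\pi(u)u}\ne0$, and $M_{\pi(u)v}=0$ unless $v\preceq u$.*
2. *Every column of $M$ has at least two nonzero entries.*
3. *For every $a$, the columns indexed by $I_a$ are linearly independent after row $a$ is deleted.*
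4. *If $R\neq\emptyset$, a root indicator exists.*

*Proof.* (1) The variable $X_{\pi(u)}$ is either $u$ or a nonzero multiple of $u$ plus a sink noise.

(2) The variable $u$ has a child other than $X_{\pi(u)}$. Let $v$ be the earliest such child. A directed path from $u$ to $v$ of length at least two would pass through an earlier child of $u$ that is not a sink, contrary to the choice of $v$. So the total effect of $u$ on $v$ is $W_{vu}\ne0$. If $v$ is observed, its row gives a second nonzero entry. If $v$ is latent, row $\pi(v)\neq\pi(u)$ does.

(3) Suppose $\sum_{u\in I_a}\alpha_uM_{ju}=0$ for all $j\neq a$, with $\alpha\neq0$. Let $u$ be the earliest source with $\alpha_u\ne0$. By (1), the sum in row $\pi(u)$ equals $\alpha_uM_{\pi(u)u}\ne0$. Hence $\pi(u)=a$. By (1) again, no member of $I_a$ comes after $u$, so $\alpha$ is supported on $u$ alone. Then column $u$ vanishes outside row $a$, contradicting (2).

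(4) If $u$ is the earliest member of $R$, then $I_{\pi(u)}=\{u\}$ by (1). ∎

**Proof of Lemma 4.2.** The vector $(S_{aj})_{j\ne a}$ is a combination of the columns in Lemma A.1(3), with nonzero coefficients $M_{au}$. It is therefore nonzero exactly when $I_a\ne\emptyset$. For any constant $c$,
$$P^{(k)}_{aj}-cS_{aj}=\sum_{u\in I_a}M_{au}\big(\kappa_u^{(k)}M_{au}^{k-2}-c\big)M_{ju}.$$
By Lemma A.1(3), this vanishes for all $j\neq a$ exactly when every bracket is zero. Substituting $\kappa_u^{(k)}M_{au}^{k-2}=c_a^{(k)}$ into $Q^{(k)}_{aj}$ gives (5). ∎

**Proof of Theorem 5.1.** Suppose $I_a=\{u\}$. By Lemma 4.2, $a$ is balanced and $H_{aj}=M_{ju}^2$. Since $S_{aj}=M_{au}M_{ju}$, (T2) holds with $\sigma_a=|M_{au}|$. If $b$ is balanced and $S_{ab}\neq0$, then $u\in I_b$. Hence $H_{bj}\ge M_{ju}^2=H_{aj}$ for $j\notin\{a,b\}$, which gives (T3). This direction uses only Assumption 2.1 and the fact that $H$ is defined at balanced indices.

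Conversely, suppose $a$ passes the test. Then $I_a\ne\emptyset$. Assumption 2.3 leaves two cases.

*Case 1: $X_a$ has a twin $X_b$.* For every $j$, put $y_j=(M_{ju})_{u\in I_a}$. For $j\ne a$, equations (3) and (5) give
$$S_{aj}=\langle y_a,y_j\rangle,\qquad H_{aj}=\|y_j\|^2.$$
We have $y_b=\lambda y_a$ with $\lambda\neq0$, so (T2) at $j=b$ gives $\sigma_a^2=\|y_a\|^2$. Then (T2) reads
$$\langle y_a,y_j\rangle^2=\|y_a\|^2\|y_j\|^2\qquad(j\ne a).$$
By the equality case of Cauchy–Schwarz, every $y_j$ is a multiple of $y_a$. The matrix with rows $y_j$, $j\ne a$, thus has rank at most one. By Lemma A.1(3), its rank is $|I_a|$. Hence $|I_a|=1$.

*Case 2: $X_a$ is cancellation-free.* Suppose $|I_a|\ge2$. Let $u$ be the earliest member of $I_a$, and put $b=\pi(u)$. Any $v\in I_b$ satisfies $v\preceq u\preceq X_a$, so it belongs to $I_a$. By the choice of $u$, this forces $I_b=\{u\}$.

It follows that $b\ne a$, that $b$ is balanced, and that $S_{ab}=M_{au}M_{bu}\neq0$. By (5),
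$$\sum_{j\notin\{a,b\}}(H_{bj}-H_{aj})=-\sum_{v\in I_a\setminus\{u\}}\ \sum_{j\notin\{a,b\}}M_{jv}^2.$$
Each $v\in I_a\setminus\{u\}$ has $M_{bv}=0$. By Lemma A.1(2), its column has a nonzero entry outside rows $a$ and $b$. The right side is therefore negative, contradicting (T3). ∎

**Proof of Theorem 5.2.** (1) We show by induction that the current arrays are the sums (3) over the set $R$ of unrecorded sources. This is true initially, with $R=U$.

If $R=\emptyset$, the arrays vanish and the algorithm stops. Otherwise a root indicator exists by Lemma A.1(4). By Theorem 5.1 it passes the test, and in particular some $S_{ij}$ is nonzero. By the same theorem, the selected index $a$ has $I_a=\{u\}$ for some $u$.

Choose the sign of $\varepsilon_u$ so that $M_{au}>0$. Then
$$\sigma_a=M_{au},\qquad S_{aj}/\sigma_a=M_{ju},\qquad c_a^{(k)}/\sigma_a^{k-2}=\kappa_u^{(k)}. \tag{6}$$
The round thus records source $u$ and subtracts exactly its contribution.

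(2) Use primes for the second model. Suppose the sums (3) over $R\subseteq U$ and $R'\subseteq U'$ agree, as they do for $R=U$ and $R'=U'$. By Lemmas A.1(4) and 4.2, each of $R$ and $R'$ is empty exactly when all $S_{ij}$ vanish. So either both are empty or neither is.

If neither is empty, choose $a$ with $I'_a=\{u'\}$. Balance and the constants $c_b^{(k)}$ depend only on the common arrays. Assumption 2.2 for the first model therefore ensures that $H$ is defined at every balanced index. The first direction of Theorem 5.1, applied to the second model, shows that $a$ passes the test. The converse direction, applied to the first model, gives $I_a=\{u\}$.

Formula (6) now holds in both models. Up to sign, $u$ and $u'$ have the same column and cumulants. Removing both and repeating gives $q'=q$, $M'=M$ and $\kappa'=\kappa$.

Finally, $X_a$ is a sink exactly when
$$\psi_a:=\operatorname{Var}(X_a)-\sum_uM_{au}^2>0.$$
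So the models have the same sinks. Give the second model the matched sources $\pm\varepsilon_u$ and the sink noises $\eta_a$ of the first. By (2), it produces the same $\mathbf X$. ∎

**Proof of Corollary 5.3.** We find the twins by a tetrad argument, as in Silva et al. (2006). For $a\ne b$, let $D$ be the set of the other observed indices. We claim that $X_a$ and $X_b$ are twins exactly when $S_{ab}\ne0$ and
$$S_{\{a,b\},D}=M_{\{a,b\}}M_D^\top$$
has rank at most one.

Twins clearly satisfy both conditions. Conversely, assume both hold. If $X_a$ and $X_b$ are pure children of the same latent variable, they are twins. Otherwise $D$ contains a pure child of every latent variable, so $M_D$ has rank $q$ by Lemma A.1(1). Then $M_{\{a,b\}}$ has rank at most one, and its rows are nonzero because $S_{ab}\neq0$. This proves the claim.

Let $J$ index the variables that have a twin. It contains all pure children. The other observed variables are sinks, so deleting them leaves a model satisfying Assumptions 2.1–2.3. Algorithm 1 recovers $M_J$, which has rank $q$. For $a\notin J$, the row $M_a$ is the unique solution of $M_JM_a^\top=S_{J,a}$. ∎

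**Proof of Proposition 5.4.** Let $a$ be balanced and choose $k$ with $c_a^{(k)}\ne0$. For $i,j\ne a$, including $i=j$, Lemma 4.2 shows that the contribution of $R$ to $\mathcal C(X_a^{k-2},X_i,X_j)$ is
$$c_a^{(k)}\sum_{u\in I_a}M_{iu}M_{ju}.$$
The sink noises contribute nothing. By Lemma A.1(3), this matrix has rank $|I_a|$. So $a$ is a root indicator exactly when it is balanced and the matrix has rank one. Use this test in Algorithm 1, and subtract each recovered source from these cumulants as well. The proof of Theorem 5.2(1) then applies. ∎

**Proof of Corollary 5.5.** Theorem 5.2 gives $M$, and $\psi_a=0$ identifies the observed non-sinks. Let $\Delta$ be the diagonal matrix of noise standard deviations on $U$, and put $K=(I-W_{UU})^{-1}\Delta$. In causal order, $K$ is triangular with diagonal $\Delta$.

Scale each latent $u$ so that its weight on $X_{\pi(u)}$ is one. Then row $\pi(u)$ of $M$ is row $u$ of $K$, and
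$$W_{UU}=I-\operatorname{diag}(K)K^{-1},\qquad W_{aU}=M_aK^{-1}\quad\text{for sinks }X_a. \tag{7}$$
These formulas do not depend on column signs. It remains to find a valid $\pi$.

(1) Every nonzero row of $M$ is a multiple of a row of $K$, and the rows of $K$ are linearly independent. The classes of proportional nonzero rows are therefore the clusters. From each class, choose the member with $\psi_a=0$ if there is one, and any member otherwise. The chosen rows form $K$ up to permutations and column signs. A triangular matrix with nonzero diagonal has only one matching of rows to columns through nonzero entries. This determines $\pi$, and (7) gives $W$.

(2) For $u,v\in U$, we have $v\preceq u$ exactly when the support of column $u$ is contained in that of column $v$. The forward implication is the absence of cancellation, and the reverse follows from row $\pi(u)$. The support of row $a$ is $\{v\in U:v\preceq X_a\}$.

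This support equals $\{v:v\preceq u\}$ in exactly two situations: $X_a=u$, or $X_a$ is a sink child of $u$ whose other parents are all ancestors of $u$. So $u$ is observed exactly when such a row has $\psi_a=0$, and that row is $\pi(u)$. This identifies the latent variables and all ancestral relations. Outside the stated exception, every such row for a latent $u$ belongs to a pure child. Choose any of them as $\pi(u)$ and apply (7). ∎

**Proof of Theorem 5.6.** Put $\rho_u=t_u/d_u$ and $w_u=d_u^3/t_u^2$. Let $Z$ have columns $z_u=\rho_uM_{\cdot u}$, and let $\Omega=\operatorname{diag}(w)$. With $\circ$ denoting the entrywise product, $S$ and $P^{(3)}$ are the off-diagonal parts of
$$\Phi=Z\Omega Z^\top,\qquad T=(Z\circ Z)\Omega Z^\top.$$
Use primes for a representation with $q'\le q$ sources and the same statistics.

*Step 1: the diagonals agree.* For $\Phi$ we use the argument of Anderson & Rubin (1956). Given $a$, choose disjoint $q$-sets $J_1,J_2$ avoiding $a$, with $Z_{J_1}$ and $Z_{J_2}$ invertible. The minor on rows $\{a\}\cup J_1$ and columns $\{a\}\cup J_2$ vanishes in both $\Phi$ and $\Phi'$. The only diagonal entry it involves is $(a,a)$, whose cofactor is $\pm\det(Z_{J_1}\Omega Z_{J_2}^\top)\ne0$. Hence $\Phi'=\Phi$.

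It follows that $q'=q$ and that $Z'$ has the same column space as $Z$. Row $a$ of $T'-T$ lies in this space and is a multiple of the coordinate vector $e_a$. The space does not contain $e_a$, because $Z$ keeps rank $q$ when row $a$ is deleted. Thus $T'=T$.

*Step 2: there are finitely many candidate columns.* Let
$$G=(Z\circ Z)(Z^\top Z)^{-1}Z^\top.$$
Then $GZ=Z\circ Z$ and $T=G\Phi$. By Step 1, $(Z'\circ Z'-GZ')\Omega'Z'^\top=0$, and so $Z'\circ Z'=GZ'$. All columns of $Z$ and $Z'$ therefore belong to
$$\mathcal F=\{z\in\mathbb R^p\setminus\{0\}:z\circ z=Gz\}.$$
On $\mathcal F$, each $z_i^2$ equals a linear form. By induction on degree, every polynomial agrees on $\mathcal F$ with a combination of the $2^p$ square-free monomials. Polynomials interpolate arbitrary values on finite sets, so $|\mathcal F|\le2^p$. The set $\mathcal F$ depends on $M$ and $\rho$, but not on $w$.

*Step 3: almost every $w$ excludes the other candidates.* Fix $\rho$. For each $q$-element set $\mathcal F'\subseteq\mathcal F$, consider the linear subspace
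$$\Big\{w\in\mathbb R^q:\ \sum_uw_uz_uz_u^\top\in\operatorname{span}\{zz^\top:z\in\mathcal F'\}\Big\}.$$
Suppose it is all of $\mathbb R^q$. The $q$ matrices $z_uz_u^\top$ are linearly independent, so their span equals the span displayed. Each $z\in\mathcal F'$ then satisfies $zz^\top=Z\operatorname{diag}(\alpha)Z^\top$ for some $\alpha$. Comparing ranks shows that $\alpha$ has one nonzero entry, so $z=\lambda z_u$ with $\lambda\neq0$. The equation $z\circ z=Gz$ gives $\lambda^2=\lambda$. Hence $\mathcal F'=\{z_1,\dots,z_q\}$.

For fixed $\rho$, a competitor with different columns can thus exist only when $w$ lies in a finite union of proper subspaces. The set of $(\rho,w)$ admitting such a competitor is semialgebraic, hence measurable, and is null by Fubini's theorem. The map $(\rho,w)\mapsto(d,t)$, given by $d_u=\rho_u^2w_u$ and $t_u=\rho_u^3w_u$, is a diffeomorphism between the parameter domains. The exceptional set is therefore null in $(d,t)$. ∎

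**Proof of Proposition 6.1.** The sample statistics have error $O_P(N^{-1/2})$. Compute $c_a^{(k)}$ and $\sigma_a$ at the first $j$ with $S_{aj}\ne0$, and compute $H_{aj}$ at the first $k$ with $c_a^{(k)}\neq0$.

The exact run is then a finite sequence of sign tests. It divides only by nonzero numbers and takes square roots only of positive numbers. Along this run, every tested quantity and every output is a smooth function of the input near its true value. Each therefore has error $O_P(N^{-1/2})$. Since $N^{-1/2}\ll N^{-1/4}\ll1$, all thresholded tests agree with the exact ones with probability tending to one. The claim follows from Theorem 5.2. ∎

## B Related Work

### B.1 Causal Discovery with Latent Variables

Silva et al. (2006) find clusters through tetrad constraints. Adams et al. (2021) and Dai et al. (2026) characterize what the full distribution identifies under general latent structure. Our model is essentially the measurement-error model of Zhang et al. (2018) and Yang et al. (2022), who obtain the mixing matrix from overcomplete ICA or assume it is available. Identification from the joint distribution is thus known. The new content of Theorem 5.2 is that finitely many pairwise cumulants suffice, at an explicit set of parameter values and with a cubic-time algorithm.

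### B.2 Non-Gaussian Independence-Based Methods

Triad (Cai et al., 2019) and GIN (Xie et al., 2020) need at least two pure children per latent variable. The closest constructive results with one indicator are TIN (Dai et al., 2022), which recovers an ordered grouping under rank faithfulness, and the homologous-surrogate method of Li et al. (2025), which allows the indicator further parents. All of these test independence among three or more variables. Xie et al. (2024) and Li & Liu (2025) also handle latent variables with no observed child, which Algorithm 1 does not.

### B.3 Higher-Order Cumulants for Causal Discovery

The ratio behind (T2) is that of Anonymous (2027), and closed forms for a single shared component appear in Cai et al. (2023). Condition (T1) is the root statistic of Wang & Drton (2020), with the constant left free because measurement error hides the diagonal. Removing roots one at a time follows Shimizu et al. (2011), and subtracting their cumulants follows Schkoda et al. (2024). Condition (T3) resembles the variance ordering of Chen et al. (2019), although we assume no equality of variances.

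Schkoda et al. (2024) and Cai & Hara (2026) allow confounders without pure children. They require generic parameters and cumulants of order at least $\ell+2$ for a pair with $\ell$ confounders. Cai et al. (2025) combine those tools with Triad tests to treat dependent latent variables and edges within clusters. Bonhomme & Robin (2009) identify noisy factor models using cumulants that involve three or more variables, whereas Theorem 5.6 uses pairs only. To our knowledge, Lemma 4.2, the exact root test and the resulting pairwise identification theorems are new.
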